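# Minimax estimation of the stationary law of nonlinear functional autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Terada (2026) showed that a nonlinear functional autoregressive (NFAR) model with Gaussian noise of covariance $Q$ converges in total variation to a stationary law, provided that its operator factors through $Q$ and satisfies a growth bound. We ask whether this law can be learned, in the same distance, from one trajectory of length $T$. Under their assumptions the operator cannot be estimated at any rate. We show that, for known $Q$, the stationary law can always be estimated at rate $T^{-1/4}$. If the eigenvalues $\lambda_i$ of $Q$ are of order $i^{-r}$, the minimax rate is $T^{-r/(2r+2)}$, with no logarithmic factor. This is also the rate when the operator is known to be constant. More generally, when $\lambda_{2i}/\lambda_i$ converges, the two problems have the same rate if and only if the limit is positive. The main step is a sharp entropy bound for infinite dimensional Gaussian mixtures.

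## 1. Introduction

A functional time series records a curve or a surface at each time. One task is to forecast the next observation. Another is to describe the long-run behavior of the series, such as how often a temperature field exceeds a threshold over a large region. The second task concerns the stationary law. An estimate of this law in total variation gives the long-run frequencies of all Borel events simultaneously.

We study this task for the NFAR model
$$X_{t+1}=\Psi(X_t)+\xi_t$$
on $\mathcal H=L^2([0,1]^d)$, with i.i.d. noise $\xi_t\sim\mathcal N(0,Q)$. Suzuki and Terada (2026) assume that $\Psi=Q\circ m$, where $m$ satisfies a linear growth bound and is otherwise arbitrary. They prove that the law of $X_t$ converges exponentially fast in total variation to a unique stationary law $\pi$. They then estimate $\Psi$ under the further assumption that it is a Urysohn operator with a smooth kernel. We keep only the assumptions of their ergodic theorem and ask:

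*How well can $\pi$ be estimated in total variation, and how much does the unknown nonlinearity cost?*

The empirical measure is of no direct use, since it is singular to $\pi$. Estimating $\Psi$ first is not possible either. Minimax theory is available for linear operators (Mas and Roche, 2026), but nonparametric regression on a functional covariate typically has logarithmic rates (Meister, 2016), and in our class it has no rate at all.

Instead we use that $\pi$ is a Gaussian location mixture. Convolution structure has long been exploited for the stationary density of scalar series (Schick and Wefelmeyer, 2007). In a fixed finite dimension, Gaussian mixtures can be estimated at the parametric rate up to logarithms (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020). In Hellinger distance a logarithmic loss is unavoidable, and its power grows with the dimension (Kim and Guntuboyina, 2022). Doss, Wu, Yang and Zhou (2023) use moment tensors to obtain the optimal rate in high dimension when the number of components is bounded.

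The closest work is Delaigle and Meister (2021). They observe independent curves with added Wiener noise and estimate the density with respect to Wiener measure by an orthogonal series. They discovered that polynomial rates are possible for such infinite dimensional mixtures, and left the exact minimax rates open. Their class of mixing laws differs from ours. To our knowledge, no exact rate was known for infinite dimensional Gaussian mixtures with an unrestricted number of components.

Our contributions are as follows.

- For every $Q$, the law $\pi$ can be estimated at rate $T^{-1/4}$, although $\Psi$ cannot be estimated uniformly consistently.
- For regularly varying eigenvalues we find the exact minimax rate. An arbitrary nonlinearity costs only a constant factor compared with a constant operator.
- We show that this is impossible when the eigenvalues decay faster than every power. For stretched exponential decay, we find the order of the logarithm of the cost.

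Section 2 fixes the setting and Section 3 states the minimax results. Section 4 gives the estimator and the entropy bound behind it, and Section 5 concludes. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation

The norm of $\ell^2$ is $|\cdot|$. For finite measures, put
$$\|P-P'\|_{\rm TV}=\sup_A|P(A)-P'(A)|,\qquad h^2(P,P')=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2 .$$
For probability measures, $\|P-P'\|_{\rm TV}\le h(P,P')$.

Let $H(A,\varepsilon)$ be the logarithm of the least number of closed $\varepsilon$-balls covering $A$. We use the norm for subsets of a Hilbert space, and $h$ for sets of measures. The centers can be moved into $A$ by doubling $\varepsilon$. The Gaussian width of a subset $A$ of a Hilbert space is $W(A)=\sup_F\mathbb E\max_{a\in F}G(a)$, where $G$ is the isonormal process and $F$ ranges over finite subsets of $A$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $Q$ and on the constants in the assumptions. They never depend on $m$, $T$ or $\varepsilon$. Rates are stated for large $T$.

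### 2.2. Nonlinear functional autoregressive model

The following restates Assumptions 1–4 of Suzuki and Terada (2026).

**Assumption 1.** The noise is $\mathcal N(0,Q)$, where $Q$ is injective and trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenvectors $e_i$. Moreover, $\Psi=Q\circ m$ with $m$ in the class
$$\mathcal M=\{m:\mathcal H\to\mathcal H\text{ Borel}:\ \|m(x)\|\le c_1\|x\|+c_2\text{ for all }x\},$$
where $c_1,c_2>0$ and $c_1\lambda_1<1$.

Assumption 1 is in force throughout, and $Q,c_1,c_2$ are known. Let $\pi_m$ be the stationary law. From a stationary trajectory $X_1,\dots,X_T$, the minimax risk is
$$\mathcal R_T=\inf_{\hat\pi}\sup_{m\in\mathcal M}\mathbb E_m\|\hat\pi-\pi_m\|_{\rm TV}.$$
Let $\mathcal R_T^0\le\mathcal R_T$ be the same quantity with $m$ restricted to constant maps. In that case the data are i.i.d. Gaussian with an unknown mean in an ellipsoid, which is the setting of Pinsker (1980). For every $Q$ (see Lemma A.1),
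$$\mathcal R_T^0\asymp\sqrt{n_T/T},\qquad n_T:=\max\{n:n\le T\lambda_n\}.$$

## 3. Main results

### 3.1. Role of the factorization

Put $\gamma=\mathcal N(0,Q)$ and $z_i(x)=\langle x,e_i\rangle/\sqrt{\lambda_i}$. Under $\gamma$, the $z_i$ are independent standard normal variables. For $\theta\in\ell^2$, let $\gamma_\theta$ be the translate of $\gamma$ under which $z_i$ has mean $\theta_i$. By the Cameron–Martin theorem,
$$f_\theta:=\frac{d\gamma_\theta}{d\gamma}=\exp\Big(\sum_i\theta_iz_i-\frac{|\theta|^2}2\Big).$$
For a probability measure $\nu$ on $\ell^2$, write $\gamma_\nu=\int\gamma_\theta\,\nu(d\theta)$ and $f_\nu=\int f_\theta\,\nu(d\theta)$.

Translation by $Qg$ corresponds to $\theta_i=\sqrt{\lambda_i}\langle g,e_i\rangle$. Thus $\|g\|=\|\theta\|_*$, where
$$\|\theta\|_*^2=\sum_i\theta_i^2/\lambda_i,\qquad \mathcal E_R=\{\theta:\|\theta\|_*\le R\}.$$
The ellipsoids $\mathcal E_R$ are compact in $\ell^2$. Given $C_0>1$ and $c_0>0$, define
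$$\mathcal G=\{\gamma_\nu:\ \nu(\|\theta\|_*\ge t)\le C_0e^{-c_0t^2}\text{ for all }t\ge0\}.$$

**Lemma 3.1.** There are $C_0,c_0$ such that, for every $m\in\mathcal M$, we have $\pi_m\in\mathcal G$ and the mixing coefficients of the stationary chain satisfy $\beta(j)\le C_0e^{-c_0j}$.

### 3.2. Minimax rates

Our first result needs no further assumption.

**Theorem 3.2 (A universal rate).** For every $Q$, we have $\mathcal R_T\lesssim T^{-1/4}$. In contrast, if $X'\sim\pi_m$ is independent of the data, then for every $T$,
$$\inf_{\hat\Psi}\sup_{m\in\mathcal M}\mathbb E_m\|\hat\Psi(X')-Qm(X')\|^2\ge c_2^2\lambda_1^2 .$$

The exact rate depends on the spectrum.

**Assumption 2.** There are a nonincreasing sequence $\tilde\lambda_i\asymp\lambda_i$ and a finite $r$ such that $\tilde\lambda_{2i}/\tilde\lambda_i\to2^{-r}$.

Summability forces $r\ge1$. The assumption covers $\lambda_i\asymp i^{-r}(\log(ei))^{r'}$.

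**Theorem 3.3 (The cost of nonlinearity).**

(i) Under Assumption 2,
$$\mathcal R_T\asymp\mathcal R_T^0\asymp\sqrt{n_T/T}.$$
In particular, $\mathcal R_T\asymp T^{-r/(2r+2)}$ if $\lambda_i\asymp i^{-r}$.

(ii) For any $Q$, if $\mathcal R_T\lesssim\mathcal R_T^0$, then $\inf_i\lambda_{2i}/\lambda_i>0$.

The two parts combine into a dichotomy.

**Corollary 3.4.** Suppose that $\lambda_{2i}/\lambda_i$ converges. Then $\mathcal R_T\asymp\mathcal R_T^0$ if and only if the limit is positive.

Letting $r\downarrow1$ in Theorem 3.3 also shows that no exponent larger than $1/4$ is valid for all $Q$.

We next quantify the cost for very smooth noise.

**Assumption 3.** For large $i$, $\log(1/\lambda_i)\asymp w(i)$, where $w>0$ and
$$t^{b_1}\le w(tx)/w(x)\le t^{b_2}\qquad(t,x\ge1)$$
for some $0<b_1\le b_2$.

**Theorem 3.5 (Rapidly decaying eigenvalues).** Under Assumption 3, let $k_T$ solve $k_Tw(k_T)=\log T$. Then
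$$T^{-1/2}e^{ck_T}\le\mathcal R_T\le T^{-1/2}e^{Ck_T},\qquad\text{whereas}\qquad \mathcal R_T^0\lesssim T^{-1/2}(\log T)^{1/(2b_1)}.$$
Hence $\mathcal R_T/\mathcal R_T^0$ grows faster than every power of $\log T$.

**Example.** Brownian noise on $[0,1]$ has $\lambda_i\asymp i^{-2}$, so $\mathcal R_T\asymp T^{-1/3}$. The simulations of Suzuki and Terada (2026) use a Gaussian covariance kernel on $[0,1]^2$. In one dimension this kernel has $\log(1/\lambda_i)\asymp i\log i$ (Widom, 1964), so on the square $w(i)=\sqrt i\log(ei)$. Therefore
$$\log(\sqrt T\,\mathcal R_T)\asymp(\log T/\log\log T)^{2/3}.$$

**Remark.** The Cameron–Martin theorem requires only $\Psi=Q^{1/2}\circ m$, so the full power of $Q$ in Assumption 1 may look like a convenience. For our question the extra smoothing is essential. With $Q^{1/2}$ in place of $Q$, the minimax risk stays bounded away from zero even for constant $m$ (see the proof of Lemma A.1).

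## 4. Estimation via exponential mixing

### 4.1. A minimum distance estimator

We use the estimator of Yatracos (1985). Given probability measures $P_1,\dots,P_N\ll\gamma$, let $\mathcal A$ be the family of sets $\{dP_j/d\gamma>dP_k/d\gamma\}$. Let $\hat P_T$ be the empirical measure of the trajectory. Define $\hat\pi$ to be a $P_j$ that minimizes $\max_{A\in\mathcal A}|P_j(A)-\hat P_T(A)|$.

**Theorem 4.1 (Oracle inequality).** For every $m\in\mathcal M$ and $T\ge4$,
$$\mathbb E_m\|\hat\pi-\pi_m\|_{\rm TV}\le3\min_j\|P_j-\pi_m\|_{\rm TV}+C\sqrt{\frac{\log 2N}T}+C\frac{(\log 2N)(\log T)^2}T .$$

Take the $P_j$ to be a $2\varepsilon$-net of $\{\pi_m:m\in\mathcal M\}\subset\mathcal G$. The estimator is then itself the stationary law of an NFAR model, and
$$\mathcal R_T\lesssim\varepsilon+\sqrt{\frac{1+H(\mathcal G,\varepsilon)}T}\qquad\text{whenever }H(\mathcal G,\varepsilon)\le T^{3/4}.\tag{4.1}$$

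### 4.2. Entropy of Gaussian mixtures

**Theorem 4.2.** Fix any $C_0,c_0$. For small $\varepsilon$ and large $T$, the following hold.

(i) For every $Q$, $H(\mathcal G,\varepsilon)\lesssim\varepsilon^{-2}$.

(ii) Under Assumption 2, $H(\mathcal G,\varepsilon)\lesssim\#\{i:\lambda_i\ge\varepsilon^2\}$.

(iii) Under Assumption 3, $H(\mathcal G,T^{-1/2})\le e^{Ck_T}$.

Part (ii) is the main step. When $\lambda_i\asymp i^{-r}$, it gives $\varepsilon^{-2/r}$, which is already the entropy of the unmixed family $\{\gamma_\theta:\theta\in\mathcal E_1\}$. General bounds for convex hulls give only $\varepsilon^{-2}$ up to logarithms (Carl, Kyrezi and Pajor, 1999).

To prove it, we split the moment tensors of $\nu$ into dyadic blocks. Each block is an average of rank-one tensors. For covering purposes, such averages behave like a Euclidean ball whose radius shrinks with all the side lengths except the largest. This gain makes the sum over all blocks converge.

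**Remark.** Since the bound is in Hellinger distance, it also applies to ordinary mixture estimation. Under Assumption 2, the entropy bound of Birgé (1983) and the lower bound in Lemma A.1 show that the minimax Hellinger risk over $\mathcal G$, from $T$ independent observations, is of order $\sqrt{n_T/T}$. The logarithmic loss present in every finite dimension disappears.

## 5. Conclusion

The assumptions that make an NFAR model exponentially mixing also make its stationary law learnable in total variation at a polynomial rate. For regularly varying noise spectra, this problem is no harder in order than estimating a mean. For rapidly decaying spectra it is strictly harder.

The results have some limits. The covariance $Q$ is known, as it determines the dominating measure. The estimator searches a large net and is not computationally efficient. Theorem 3.5 does not identify the constant in the exponent, and irregular spectra are not fully classified.

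## Appendix A. Proofs of the results in Section 3

The upper bounds use Section 4, whose results are proved in Appendix B using only Lemma 3.1 from this appendix. Standard tools are stated in Appendix C.

**Proof of Lemma 3.1.** Theorem 3.1 and Corollary 3.2 of Suzuki and Terada (2026) give a unique $\pi_m$, convergence to it in total variation, and exponential $\beta$-mixing.

Put $\rho=c_1\lambda_1$ and start the chain at $X_1=0$. Then
$$\|X_{t+1}\|\le\sum_{j=0}^{t-1}\rho^j\big(c_2\lambda_1+\|\xi_{t-j}\|\big).$$
By Jensen's inequality and Fernique's theorem, for small $a>0$,
$$\mathbb Ee^{a\|X_t\|^2}\le\mathbb E\exp\{a(c_2\lambda_1+\|\xi_1\|)^2/(1-\rho)^2\}<\infty .$$
The bound passes to $\pi_m$. By invariance, $\pi_m=\gamma_\nu$, where $\|\theta\|_*$ is distributed under $\nu$ as $\|m(X)\|$ with $X\sim\pi_m$. The growth bound and Markov's inequality give $\pi_m\in\mathcal G$.

The drift and minorization constants in the proof of Suzuki and Terada depend only on $(Q,c_1,c_2)$. The contraction constants of Hairer and Mattingly (2011) depend only on those, and we have just bounded $\int\|x\|\,d\pi_m$ uniformly. So the mixing bound is uniform in $m$. ∎

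**Lemma A.1.** For all $n$, we have $(\mathcal R_T^0)^2\le n/T+c_2^2\lambda_{n+1}$. Moreover, $\mathcal R_T^0\asymp\sqrt{n_T/T}$.

*Proof.* The data are i.i.d. from $\gamma_\theta$ with $\theta\in\mathcal E_{c_2}$, and
$$c\min(1,|\theta-\theta'|)\le\|\gamma_\theta-\gamma_{\theta'}\|_{\rm TV}\le|\theta-\theta'|.$$
Estimate $\theta_1,\dots,\theta_n$ by sample means and the other coordinates by zero. This gives the first claim. Since $\lambda_{n_T+1}<2n_T/T$, it also gives the upper bound in the second.

For the lower bound, take $N=n_T$ and $\delta^2=\min(c_2^2,10^{-2})/T$. The points $\theta=(\delta\omega,0,\dots)$ with $\omega\in\{\pm1\}^N$ lie in $\mathcal E_{c_2}$. Lemma C.5 applies with $P_0=\gamma$ and $\Delta\asymp\sqrt{N/T}$.

If $Q^{1/2}$ replaces $Q$, the constraint becomes $|\theta|\le c_2$. We may then take $N=T$, which proves the remark in Section 3. ∎

The next lemma shows that NFAR models can imitate independent sampling from mixtures.

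**Lemma A.2.** Let $\mathcal V$ be a finite family of finitely supported probability measures on $\mathcal E_{c_2}\cap\{\theta_{i_*}=0\}$, for some index $i_*$. Then $\mathcal R_T$ is at least the minimax risk for $\{\gamma_\nu:\nu\in\mathcal V\}$ from $T$ independent observations.

*Proof.* Divide $\mathbb R$ into $M$ intervals of equal standard normal probability. Let $J(x)$ be the label of the interval containing $z_{i_*}(x)$. Fix $\nu\in\mathcal V$ and draw $\theta^1,\dots,\theta^M$ independently from $\nu$. Let $g^j\in\mathcal H$ correspond to $\theta^j$ as in Section 3.1, and set $m(x)=g^{J(x)}$. Then $m\in\mathcal M$.

The drift does not change $z_{i_*}$, so the stationary chain is
$$X_t=Qg^{J_t}+\xi_{t-1},\qquad J_t=J(\xi_{t-2}).$$
The labels $J_t$ are i.i.d. uniform. Hence $\pi_m=M^{-1}\sum_j\gamma_{\theta^j}$, and $\mathbb E\|\pi_m-\gamma_\nu\|_{\rm TV}\to0$ as $M\to\infty$.

Whenever a label repeats, replace the corresponding drift by a fresh draw from $\nu$. Conditionally on the noise, the resulting drifts are i.i.d. with law $\nu$. We thus obtain an i.i.d. sample $\tilde X$ from $\gamma_\nu$ that equals $(X_1,\dots,X_T)$ with probability at least $1-T^2/M$. For any estimator,
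$$\sup_{m\in\mathcal M}\mathbb E_m\|\hat\pi-\pi_m\|_{\rm TV}\ge\mathbb E\|\hat\pi(\tilde X)-\gamma_\nu\|_{\rm TV}-T^2/M-o(1).$$
Let $M\to\infty$ and maximize over $\nu$. ∎

**Proof of Theorem 3.2.** For the first claim, use (4.1) and Theorem 4.2(i) with $\varepsilon=T^{-1/4}$.

For the second, use the construction above with $i_*=2$ and $g^j=\pm c_2e_1$, with fair signs. Write $X'=Qg^{J'}+\xi'$, with $J'$ uniform and $\xi'$ a fresh noise variable. With probability at least $1-(T+1)/M$, the label $J(\xi')$ differs from $J_1,\dots,J_T,J'$. On that event, $Qm(X')=\pm c_2\lambda_1e_1$ has a fair sign independent of the data and of $X'$. So the average risk is at least $c_2^2\lambda_1^2(1-(T+1)/M)$. Let $M\to\infty$. ∎

The two remaining lower bounds share a construction. For $t\in(0,1]$, let $P_0$ be the mixture with $\theta=(ts_1,\dots,ts_p,0,\dots)$, where the $s_i$ are independent fair signs. Under $P_0$ the coordinates $z_i$ are independent. Given the observation, the $s_i$ are independent with means $\tanh(tz_i)$. Put
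$$\sigma^2=\mathbb E_0\tanh^2(tz_1),\qquad Y_i=\tanh(tz_i)/\sigma\quad(i\le p).$$
Since $t\tanh|z|\le\tanh(t|z|)\le t|z|$, we have $\sigma\ge ct$ and $\mathbb E_0Y_i^4\le\kappa$, with absolute constants $c$ and $\kappa\ge9$. By Lemma C.3(b), every multilinear polynomial $F$ of degree at most $k$ in $Y_1,\dots,Y_p,z_{p+1},z_{p+2},\dots$ satisfies
$$\|F\|_{L^1(P_0)}\ge\kappa^{-k/2}\|F\|_{L^2(P_0)}.\tag{A.1}$$

**Proof of Theorem 3.3.** (i) Take $\varepsilon^2=2n_T/T>\lambda_{n_T+1}$. Theorem 4.2(ii) gives $H(\mathcal G,\varepsilon)\lesssim n_T$. Also $n_T^2\le Tn_T\lambda_{n_T}\le T\operatorname{tr}Q$. So (4.1) applies and gives $\mathcal R_T\lesssim\sqrt{n_T/T}$. Lemma A.1 gives the lower bound.

(ii) Fix $p$, to be chosen below, and let $t^2=\min(1,c_2^2\lambda_p/2)/p$. For large $n$ put
$$T=\lceil C_pn/\lambda_{p+n}\rceil,\qquad \delta=\frac1{20\sqrt T},\qquad N=pn .$$
For $\omega\in\{\pm1\}^{p\times n}$, let $P_\omega$ be the mixture with
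$$\theta_i=ts_i\quad(i\le p),\qquad \theta_{p+j}=\frac\delta\sigma\sum_{i\le p}\omega_{ij}s_i\quad(j\le n),$$
and all other coordinates zero. Let $\theta'$ be the part of $\theta$ beyond coordinate $p$. Then $|\theta'|^2\le\varrho:=p\delta^2N/\sigma^2$. For $C_p$ large enough, $\varrho\le c_2^2\lambda_{p+n}/2$, and so $\theta\in\mathcal E_{c_2}$. As $n\to\infty$, we have $\delta^2N\to0$ and hence $\varrho=o(\delta\sqrt N)$.

The likelihood ratio $dP_\omega/dP_0$ is the average of $f_{\theta'}$ over the conditional law of $s$ given $z_1,\dots,z_p$. For $\varrho\le1$,
$$\Big\|f_{\theta'}-1-\sum_j\theta'_jz_j\Big\|_{L^2(\gamma)}^2=e^{|\theta'|^2}-1-|\theta'|^2\le\varrho^2 .$$
By Jensen's inequality,
$$\frac{dP_\omega}{dP_0}=1+\delta\sum_{i,j}\omega_{ij}Y_iz_{p+j}+U_\omega,\qquad\|U_\omega\|_{L^2(P_0)}\le\varrho .$$
The products $Y_iz_{p+j}$ are orthonormal. So for large $n$,
$$\mathrm{KL}(P_\omega\|P_0)\le\chi^2(P_\omega\|P_0)\le4\delta^2N=N/(100T).$$
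If $\omega$ and $\omega'$ differ in at least $N/8$ places, then (A.1) gives
$$\|P_\omega-P_{\omega'}\|_{\rm TV}\ge\frac{\delta}{2\kappa}\sqrt{N/2}-\varrho .$$
Lemmas C.5 and A.2 now give $\mathcal R_T^2\ge c_*pn/T$ for large $n$, with an absolute constant $c_*>0$.

Suppose that $\mathcal R_T^2\le C_*(\mathcal R_T^0)^2$ for all large $T$, and choose $p\ge5C_*/c_*$. By Lemma A.1, for large $n$,
$$\frac{5n}T\le\frac{2(p+n)}T+c_2^2\lambda_{2(p+n)}\le\frac{4n}T+c_2^2\lambda_{2(p+n)} .$$
Thus $c_2^2\lambda_{2(p+n)}\ge n/T\ge\lambda_{p+n}/(2C_p)$ for all large $n$. ∎

**Proof of Theorem 3.5.** Assumption 3 implies
$$(\log T)^{1/(1+b_2)}\lesssim k_T\lesssim(\log T)^{1/(1+b_1)}.\tag{A.2}$$
The upper bound on $\mathcal R_T$ follows from (4.1) and Theorem 4.2(iii). The bound on $\mathcal R_T^0$ follows from Lemma A.1 with $n=\lceil C(\log T)^{1/b_1}\rceil$.

For the lower bound, take a small constant $a>0$ and put
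$$k=\lfloor ak_T\rfloor,\quad p=\lceil e\kappa\rceil k,\quad N=\binom pk,\quad t^2=\frac{\min(1,c_2^2\lambda_p)}p,\quad\delta=\frac1{10\sqrt T}.$$
Then $(e\kappa)^k\le N\le2^p$, and $ts\in\mathcal E_{c_2}$ for all $s\in\{\pm1\}^p$. Also $\log(1/\sigma)\le Cw(k)$, so
$$\log(N\sigma^{-k})\le Ckw(k)\le Ca\log T,$$
with $C$ independent of $a$. Fix $a$ so that $\delta N\sigma^{-k}\le1$.

Let $\omega=(\omega_S)$ be signs indexed by the $k$-subsets $S$ of $\{1,\dots,p\}$. Give the point $ts$ the probability
$$2^{-p}\Big(1+\delta\sigma^{-k}\sum_S\omega_S\prod_{i\in S}s_i\Big).$$
The resulting mixture $P_\omega$ satisfies
$$\frac{dP_\omega}{dP_0}=1+\delta\sum_S\omega_S\prod_{i\in S}Y_i .$$
Hence $\mathrm{KL}(P_\omega\|P_0)\le\delta^2N=N/(100T)$. By (A.1), the separation in Lemma C.5 holds with
$$\Delta=\tfrac12\delta\kappa^{-k/2}\sqrt{N/2}\gtrsim T^{-1/2}e^{k/2}.$$
Lemmas C.5 and A.2 complete the proof. ∎

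## Appendix B. Proofs of the results in Section 4

**Proof of Theorem 4.1.** Let $P_*$ be the candidate closest to $\pi_m$, and let $V=\max_{A\in\mathcal A}|\hat P_T(A)-\pi_m(A)|$. The distance between two candidates is attained on $\mathcal A$. By the definition of $\hat\pi$,
$$\|\hat\pi-P_*\|_{\rm TV}\le2\max_{A\in\mathcal A}|P_*(A)-\hat P_T(A)|\le2\|P_*-\pi_m\|_{\rm TV}+2V .$$
By Lemma 3.1, $\alpha(j)\le\min(1/4,\beta(j))\le e^{-2cj}$ uniformly in $m$. Apply Lemma C.4 to each of the at most $N^2$ sets, take a union bound, and integrate the tail. This bounds $\mathbb EV$ by the last two terms of the claim. ∎

We prove Theorem 4.2 first for localized mixing laws. For $R\ge1$, let
$$\Theta_R=\mathcal E_R\cap\{|\theta|\le1\},\qquad\mathcal P_R=\{\gamma_\nu:\nu(\Theta_R)=1\}.$$
Define a map into the Hilbert space $\bigoplus_{k\ge1}(\ell^2)^{\otimes k}$ by
$$\Phi(\theta)=\Big(\sqrt{3^k/k!}\;\theta^{\otimes k}\Big)_{k\ge1}.$$
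Put $\Phi(\nu)=\int\Phi\,d\nu$ and $K_R=\{\Phi(\nu):\nu(\Theta_R)=1\}$.

**Lemma B.1.** If $\nu,\nu'$ are supported on the unit ball of $\ell^2$, then
$$h(\gamma_\nu,\gamma_{\nu'})\le e^{3/4}\|\Phi(\nu)-\Phi(\nu')\|.$$
Consequently, $H(\mathcal P_R,5\varepsilon)\le H(K_R,\varepsilon)$.

*Proof.* With norms taken under $\gamma$,
$$h^2\le\int\frac{(f_\nu-f_{\nu'})^2}{f_\nu}\,d\gamma\le\|f_\nu-f_{\nu'}\|_4^2\,\|1/f_\nu\|_2 .$$
Jensen's inequality gives $\|1/f_\nu\|_2^2\le\int e^{3|\theta|^2}d\nu\le e^3$. Lemma C.3(a) gives
$$\|f_\nu-f_{\nu'}\|_4\le\Big\|\int f_{\sqrt3\theta}\,(\nu-\nu')(d\theta)\Big\|_2 .$$
The right side equals $\|\Phi(\nu)-\Phi(\nu')\|$, because
$$\langle f_{\sqrt3\theta},f_{\sqrt3\theta'}\rangle=e^{3\langle\theta,\theta'\rangle}=1+\langle\Phi(\theta),\Phi(\theta')\rangle .$$
For the last claim, move the centers into $K_R$ and use $2e^{3/4}<5$. ∎

The next lemma contains the gain described in Section 4.2.

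**Lemma B.2.** Let $\mathcal C$ be the convex hull of the tensors $u_1\otimes\dots\otimes u_k$ with $u_j\in\mathbb R^{n_j}$ and $|u_j|\le1$. Put
$$n=\max_jn_j,\qquad P=n_1\cdots n_k/n,\qquad\varepsilon_0^2=k^3/P .$$
For $\zeta>0$, $0<q\le2+2\zeta$ and all $\varepsilon>0$,
$$H(\mathcal C,\varepsilon)\le C_q\,P^{1+\zeta}\,n\,(\varepsilon_0/\varepsilon)^q .$$

*Proof.* The tensor product is $\sqrt k$-Lipschitz on the product of the unit balls, and that product has width at most $k\sqrt n$. By Lemma C.1, $W(\mathcal C)^2\le k^3n$ and
$$H(\mathcal C,\varepsilon)\le CPn(\varepsilon_0/\varepsilon)^2 .$$

If $\varepsilon\le\varepsilon_0$, cover at radius $\varepsilon_0$ and then subdivide each ball in dimension $Pn$. This gives $H\le CPn+Pn\log(3\varepsilon_0/\varepsilon)$, which suffices.

If $\varepsilon_0<\varepsilon<1$, then $\varepsilon^2/\varepsilon_0^2\le P$, so $(\varepsilon_0/\varepsilon)^2\le P^\zeta(\varepsilon_0/\varepsilon)^q$.

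If $\varepsilon\ge1$, then $H=0$. ∎

Under Assumption 2, fix
$$\eta=\tfrac1{100},\qquad r_1=r-\eta,\qquad r_2=r+\eta,\qquad\zeta=\tfrac1{4r},\qquad v_i=(1+\zeta)r_i-1 .$$
Since $r\ge1$, these satisfy
$$(1+\zeta)(r_1-2\eta)>1,\qquad0<v_1<v_2<r_1 .\tag{B.1}$$
Interpolate $\log\tilde\lambda_{2^j}$ linearly in $\log x$ for large $j$, extend to the left with slope $-r$, and rescale. This gives a continuous function $\ell$ on $(0,\infty)$ with $\ell(1)=1$, $\ell(i)\asymp\lambda_i$, and
$$t^{-r_2}\le\ell(tx)/\ell(x)\le t^{-r_1}\qquad(x>0,\ t\ge1).$$
Put $\varphi(\varepsilon)=\ell^{-1}(\varepsilon^2)$. Then $\varphi(\varepsilon)\asymp\#\{i:\lambda_i\ge\varepsilon^2\}$ for small $\varepsilon$, and
$$\varphi(\varepsilon/t)\le\max(t^{2/r_1},t^{2/r_2})\,\varphi(\varepsilon)\qquad(t,\varepsilon>0).\tag{B.2}$$
For part (i) of Theorem 4.2 we take instead $\varphi(\varepsilon)=\varepsilon^{-2}$, which satisfies (B.2) with $r_1=r_2=1$.

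**Lemma B.3.** In both cases, $H(K_R,\varepsilon)\le e^{o(R^2)}\varphi(\varepsilon)$ for all $R\ge1$ and $\varepsilon>0$. Here $o(R^2)$ is a finite function of $R$ alone, and refers to $R\to\infty$.

*Proof.* First take $\varphi(\varepsilon)=\varepsilon^{-2}$. On the unit ball, $\Phi$ is Lipschitz with constant $(\sum_k3^kk^2/k!)^{1/2}$. Also $W(\Theta_R)\le R\sqrt{\operatorname{tr}Q}$. Lemma C.1 gives $H(K_R,\varepsilon)\le CR^2\varepsilon^{-2}$.

Now suppose that Assumption 2 holds.

**Step 1 (Blocks and strings).** For $n\in\{1,2,4,\dots\}$, let $I_n=\{n,\dots,2n-1\}$. For $\theta\in\Theta_R$,
$$\sum_{i\in I_n}\theta_i^2\le a_n:=\min(1,B\ell(n)),\qquad B=CR^2\ge1 .$$
The space $(\ell^2)^{\otimes k}$ is the orthogonal sum of the blocks $\mathbb R^{I_{n_1}}\otimes\dots\otimes\mathbb R^{I_{n_k}}$. The projection of $K_R$ on such a block lies in
$$(3^ka_{n_1}\cdots a_{n_k}/k!)^{1/2}\,\mathcal C .$$

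Let $l$ be the first position at which $n_j$ is maximal. Group together the blocks with the same label $\tau=(k,l,(n_j)_{j\ne l})$, and call each group a string. Within a string only $n=n_l$ varies. Put
$$P_\tau=\prod_{j\ne l}n_j,\qquad b_\tau^2=B\,\frac{3^kk^3}{k!}\prod_{j\ne l}\frac{a_{n_j}}{n_j}.$$
By Lemma B.2, the projection of $K_R$ on block $n$ of string $\tau$ has entropy at radius $\delta$ at most
$$C_qP_\tau^{1+\zeta}\,n\,\big(b_\tau^2\ell(n)/\delta^2\big)^{q/2}.\tag{B.3}$$

**Step 2 (One string).** Given $\delta>0$, put $x=\varphi(\delta/b_\tau)$, so that $b_\tau^2/\delta^2=1/\ell(x)$. Cover block $n$ at radius
$$\delta_n=c\,\delta\min(n/x,x/n)^\eta,$$
where the absolute constant $c$ ensures $\sum_n\delta_n^2\le\delta^2$.

For $n<x$, use (B.3) with $q=1/(r_2+2\eta)$. The bound is $CP_\tau^{1+\zeta}n(x/n)^{1/2}$.

For $n\ge x$, use (B.3) with $q=2+2\zeta$. The bound is $CP_\tau^{1+\zeta}n(x/n)^{(1+\zeta)(r_1-2\eta)}$.

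By (B.1), both sums over dyadic $n$ are geometric and at most $CP_\tau^{1+\zeta}x$. By Lemma C.2, the projection $K_{R,\tau}$ of $K_R$ on the string satisfies
$$H(K_{R,\tau},\delta)\le CP_\tau^{1+\zeta}\varphi(\delta/b_\tau).\tag{B.4}$$

**Step 3 (All strings).** For $i=1,2$, put
$$y_{\tau,i}=\big(P_\tau^{(1+\zeta)r_i}b_\tau^2\big)^{1/(r_i+1)},\qquad Z=\sum_\tau(y_{\tau,1}+y_{\tau,2}).$$
Step 4 shows that $Z<\infty$. Choose $\delta_\tau^2=\varepsilon^2(y_{\tau,1}+y_{\tau,2})/Z$, so that $\sum_\tau\delta_\tau^2=\varepsilon^2$. By (B.2),
$$P_\tau^{1+\zeta}\varphi(\delta_\tau/b_\tau)\le\varphi(\varepsilon)\sum_{i=1}^2P_\tau^{1+\zeta}\Big(\frac{b_\tau^2Z}{y_{\tau,i}}\Big)^{1/r_i}=\varphi(\varepsilon)\sum_{i=1}^2y_{\tau,i}Z^{1/r_i}.$$
Summing (B.4) over $\tau$ and applying Lemma C.2 gives
$$H(K_R,\varepsilon)\le C\big(Z^{1+1/r_1}+Z^{1+1/r_2}\big)\varphi(\varepsilon).$$

**Step 4 (Bounding $Z$).** The sum over strings factorizes:
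$$\sum_\tau y_{\tau,i}\le\sum_{k\ge1}k\Big(B\frac{3^kk^3}{k!}\Big)^{1/(r_i+1)}A_i^{k-1},\qquad A_i=\sum_{n\text{ dyadic}}(n^{v_i}a_n)^{1/(r_i+1)} .$$
We have $a_n\le\min(1,Bn^{-r_1})$ and $0<v_i<r_1$. So the terms of $A_i$ are dominated by two geometric sequences that meet at $n=B^{1/r_1}$. This gives
$$1\le A_i^{r_i+1}\le CB^{v_i/r_1}.$$
The factors $1/n_j$ supplied by Lemma B.2 are essential here, as $A_2$ would diverge without them.

Finally, apply $u^k/k!\le2^{-k}e^{2u}$ with $u=CA_i^{r_i+1}$, where $C$ absorbs $3^k$ and the powers of $k$. We obtain
$$Z\le CB\exp(CB^{v_2/r_1}).$$
Since $B=CR^2$ and $v_2<r_1$, this is $e^{o(R^2)}$. ∎

**Proof of Theorem 4.2(i) and (ii).** Cover the first $n$ coordinates of $\mathcal E_R$ and the remaining coordinates separately, each at radius $1/4$. By Lemma C.1, for every $n$,
$$H(\mathcal E_R,1/2)\le n\log(1+8R\sqrt{\lambda_1})+CR^2\sum_{i>n}\lambda_i .\tag{B.5}$$
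Since $Q$ is trace class, $H(\mathcal E_R,1/2)=o(R^2)$.

We may therefore divide the shell $\{j-1\le\|\theta\|_*<j\}$ into $M_j=e^{o(j^2)}$ Borel cells of $\ell^2$-diameter at most one. Each cell lies in a translate of $\Theta_{2j}$, and translations preserve $h$.

A member of $\mathcal G$ is a sum over cells of measures $pP$. For a cell in shell $j$, the measure $P$ belongs to a fixed translate of $\mathcal P_{2j}$, and
$$0\le p\le p_j:=C_0e^{-c_0(j-1)^2}.$$
We use two consequences of the triangle inequality:
$$h^2\Big(\sum_c\mu_c,\sum_c\mu_c'\Big)\le\sum_ch^2(\mu_c,\mu_c'),\qquad h(pP,p'P')\le|\sqrt p-\sqrt{p'}|+\sqrt{p'}\,h(P,P').\tag{B.6}$$

Consider the possible contributions of one cell, at radius $y\sqrt{p_j}$. If $y\ge1$, the zero measure covers them. If $y<1$, discretize $\sqrt p$ and apply Lemmas B.1 and B.3. The entropy is then at most
$$\log(1+2/y)+e^{o(j^2)}\varphi(y).$$
By (B.2), $\varphi(y)\ge\varphi(1)y^{-2/r_2}$ for $y<1$. So in both cases the entropy is at most $e^{o(j^2)}\varphi(y)$.

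Cover each cell of shell $j$ at radius $\varepsilon2^{-j}M_j^{-1/2}$. The squared radii sum to less than $\varepsilon^2$. This choice corresponds to $y=\varepsilon/t_j$, where
$$t_j=2^j(M_jp_j)^{1/2}=e^{-c_0j^2/2+o(j^2)}.$$
By (B.6) and (B.2),
$$H(\mathcal G,\varepsilon)\le\varphi(\varepsilon)\sum_{j\ge1}e^{o(j^2)}\max(t_j^{2/r_1},t_j^{2/r_2})\le C\varphi(\varepsilon).\qquad∎$$

**Proof of Theorem 4.2(iii).** Put $L=\log T$. Choose $R=C\sqrt L$ so that every mixing law in the definition of $\mathcal G$ has mass at most $T^{-2}$ outside $\mathcal E_R$. Discarding that part costs at most $1/T$ in $h$. Set
$$u_i=\max\{1,\log(1/(R^2\lambda_i))\}.$$
By Assumption 3, there is $i_0\lesssim(\log L)^{1/b_1}$ such that $R^2\sum_{i>i_0}\lambda_i\le1$ and $u_i\ge cw(i)$ for $i>i_0$. By (B.5) and (A.2), $\mathcal E_R$ splits into $M=e^{o(k_T)}$ cells, each lying in a translate of $\Theta_{2R}$.

In the standard orthonormal basis of symmetric tensors, the coordinates of $\Phi(\theta)$ are $3^{|\alpha|/2}\theta^\alpha/\sqrt{\alpha!}$. Here $\alpha$ is a nonzero multi-index and $|\alpha|=\sum_i\alpha_i$. For $\theta\in\Theta_{2R}$ we have $\sum_i\theta_i^2e^{u_i}\le e+4<7$, so
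$$\sum_{\alpha:\ \sum_i\alpha_iu_i>2L}\frac{3^{|\alpha|}\theta^{2\alpha}}{\alpha!}\le e^{-2L}\exp\Big(3\sum_i\theta_i^2e^{u_i}\Big)\le e^{21}T^{-2}.$$
Thus $K_{2R}$ lies within $C/T$ of a ball of radius $e^{3/2}$ in a space of dimension at most
$$D=\#\Big\{\alpha:\sum_i\alpha_iu_i\le2L\Big\}.$$

Let $\psi(y)=-\log(1-e^{-y})$ and $s=1/w(k_T)$. Summing $\exp\{s(2L-\sum_i\alpha_iu_i)\}$ over all $\alpha$ gives
$$\log D\le2sL+\sum_i\psi(su_i)\le2k_T+i_0\psi(s)+k_T\int_0^\infty\psi\big(c\min(x^{b_1},x^{b_2})\big)\,dx\le Ck_T .$$
In the last step, the integral is finite and $i_0\psi(s)\lesssim(\log L)^{1+1/b_1}=o(k_T)$.

By Lemma B.1 and (B.6), the contribution of each cell has entropy at most $CDL$ at radius $C/T$. Combining the cells gives radius $(1+C\sqrt M)/T\le T^{-1/2}$ and entropy $CMDL\le e^{Ck_T}$. ∎

## Appendix C. Technical lemmas

**Lemma C.1** (Sudakov, Sudakov–Fernique and volume bounds; Vershynin, 2018, Chapters 4 and 7). For a subset $A$ of a Hilbert space, $H(A,\varepsilon)\le CW(A)^2/\varepsilon^2$ with $C$ absolute. Taking the closed convex hull preserves $W$. An $L$-Lipschitz map multiplies $W$ by at most $L$. A ball of radius $\varrho$ in $\mathbb R^n$ has $H\le n\log(1+2\varrho/\varepsilon)$.

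**Lemma C.2.** Let $A_j$ be the projections of $A$ on the summands of a countable orthogonal decomposition. If $\sum_j\delta_j^2\le\varepsilon^2$, then $H(A,\varepsilon)\le\sum_jH(A_j,\delta_j)$.

*Proof.* If the right side is finite, all but finitely many of the covers consist of one ball. Take those products of balls that meet $A$. Each lies in a ball of radius $\varepsilon$. ∎

**Lemma C.3** (Hypercontractivity).

(a) (Nelson; see Janson, 1997, Chapter 5.) The Ornstein–Uhlenbeck operator that sends $f_\theta$ to $f_{\theta/\sqrt3}$ is a contraction from $L^2(\gamma)$ to $L^4(\gamma)$.

(b) (Bonami; see O'Donnell, 2014, Section 9.1.) Let $F$ be a multilinear polynomial of degree at most $k$ in independent symmetric variables with variance one and fourth moments at most $\kappa$, where $\kappa\ge9$. Then $\mathbb EF^4\le\kappa^k(\mathbb EF^2)^2$. By Hölder's inequality, $\|F\|_1\ge\kappa^{-k/2}\|F\|_2$.

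**Lemma C.4** (Merlevède, Peligrad and Rio, 2009, Theorem 1). Let $(V_t)$ be centered, with $|V_t|\le1$ and strong mixing coefficients $\alpha(j)\le e^{-2cj}$. There is $c'>0$, depending only on $c$, such that for $T\ge4$ and $x\ge0$,
$$\mathbb P\Big(\Big|\sum_{t\le T}V_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{T+x\log T\log\log T}\Big).$$

**Lemma C.5.** Let $N\ge32$. Suppose that probability measures $P_0$ and $P_\omega$, $\omega\in\{\pm1\}^N$, satisfy $\mathrm{KL}(P_\omega\|P_0)\le N/(100T)$. Suppose also that $\|P_\omega-P_{\omega'}\|_{\rm TV}\ge\Delta$ whenever $\omega$ and $\omega'$ differ in at least $N/8$ places. Then the minimax total variation risk over $\{P_\omega\}$, from $T$ independent observations, is at least $\Delta/4$.

*Proof.* The Varshamov–Gilbert bound gives at least $2^{N/8}$ points that pairwise differ in at least $N/8$ places. By Fano's inequality (Tsybakov, 2009, Chapter 2), any test among them has average error at least
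$$1-\frac{N/100+\log2}{(N/8)\log2}\ge\frac12 .$$
The test that selects the candidate nearest to an estimator errs only if the loss is at least $\Delta/2$. ∎
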